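# Critical Guidance Accuracy for Closed-Loop V2I Traffic Splitting with Round-Latency Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—Digital Twins (DTs) and Large Language Model (LLM) guidance have been proposed to accelerate the learning of traffic splitting in Vehicle-to-Infrastructure (V2I) networks. This paper determines how far guidance can help when the only latency feedback is that of the slowest vehicle. We add a hidden impairment to the model-exchange problem of Cao et al. One of the $K$ paths of each of $I$ vehicles suffers a Rayleigh-type downlink delay that the DT does not predict. Impaired paths are redrawn at total rate $\nu=I^{-\beta}$ per round, where $0<\beta<1$. Initial guidance names these paths but is independently corrupted for $d$ vehicles on average. Up to constants, the critical value of $d$ is $d^*=1/\nu$ for fixed $K\ge3$ and $d^*=(\nu\ln I)^{-1/3}$ for $K=2$. Above it, with high probability, every controller misses the latency budget in each of the first $e^{\Omega(I)}$ rounds. Below it, if the budget has constant slack, an explicit controller misses only $O(\nu^{-2}+T\nu\ln I)$ of the first $T$ rounds with probability close to one, for $T$ up to $e^{\Omega(d^*/\ln I)}$. Even perfect initial guidance cannot postpone the collapse beyond $e^{O(d^*\ln I)}$ rounds.

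## I. Introduction

Multi-connectivity lets a vehicle divide its traffic among several base stations and so avoid poor links. Cao et al. [1] use it to shorten the federated learning rounds that rebuild a V2I DT. Their controller chooses Uplink (UL) powers and UL and Downlink (DL) splitting ratios by reinforcement learning. An LLM points out unreliable links during training, and policies are reused across stages. Their simulations show faster convergence.

However, the limits of this gain are unclear. First, the DL is known only through DT predictions, so some poor links may be hidden. Second, the latency summary supplied to the critic and the LLM in Stage I is the round latency, a maximum over all vehicles. Each poor link in use therefore masks the others. Third, links change while the controller learns. We show that these features together produce a threshold. Sufficiently accurate guidance helps for an exponentially long time, while less accurate guidance cannot be repaired by any learning algorithm.

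### A. Related Work

The closest feedback model is the maximum-value bandit. Simchowitz, Jamieson, and Recht [2] identified the occlusion caused by observing only a maximum and showed that it can be exponentially costly. Regret bounds when the index of the maximizer is also observed appear in [3], [4]. Search with measurement-dependent noise is studied in [5]. In contrast, we track many independently drifting coordinates, and the noise level is set by the controller's own mistakes.

A backlog that slows its own removal is the classical cause of bistability in ALOHA [6]. Tracking a drifting string from scalar feedback has been analyzed for evolutionary algorithms [7]. Those results concern particular protocols, whereas our converse holds for every controller. We know of no earlier threshold on guidance accuracy for maximum-value feedback.

Our converse adapts the Gaussian-mixture comparison of Kakade and Ng [8] and uses the Gaussian correlation inequality [9]. Our controllers combine reward correlation [10], cumulative-sum alarms [11], and a Metropolis step [12].

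### B. Motivation and Contributions

Suppose that $k$ vehicles are misjudged. Under Rayleigh-type fading, the round latency is then of order $k$. With three paths, a vehicle can alternate between two paths that it trusts. This changes the feedback by a relative amount $1/k$, which takes about $k^2$ rounds to detect. Meanwhile, $\nu k^2$ new errors arrive, and this exceeds $k$ when $k>1/\nu$.

With two paths, a vehicle has no second trusted path. It can instead vary its UL power, because UL and DL delays add along a path. That signal has relative size $1/k^2$, which leads to a cube root. We make these estimates rigorous in the model of Sec. II, where

$$
d^*=\begin{cases}1/\nu,&K\ge3,\\ (\nu\ln I)^{-1/3},&K=2.\end{cases}
$$

- We prove that guidance with at least $Cd^*$ expected corruptions leaves every controller over budget for $e^{\Omega(I)}$ rounds, regardless of its computing power.
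- We construct controllers that succeed from $cd^*$ expected corruptions when the budget has constant slack. The threshold is thus tight up to constants, including its logarithm.
- We bound the lifetime of perfect initial guidance, and show that useful guidance from a cold start needs $\Omega(I)$ bits.

Sec. II gives the model, Sec. III the converse, and Sec. IV the controllers. Sec. V concludes, and the Appendix proves the lemmas.

## II. System Model and Problem Formulation

Consider $I$ vehicles, each with $K\ge2$ paths. In round $t=0,1,\ldots$, the controller chooses an action for Problem 1 of [1]. We need two quantities determined by this action:

- The DL splitting ratios $\rho_{i,b}(t)\ge0$, where $\sum_b\rho_{i,b}(t)=1$.
- The nominal joint UL and DL path latencies $s_{i,b}(t)$, computed with the DT-predicted DL rates. Actions respect the budget $L$ nominally, so $0\le s_{i,b}(t)\le L$.

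Vehicle $i$ has one hidden impaired path $x_i(t)\in\{1,\ldots,K\}$, which adds a delay $1/R_i(t)$ per unit of DL traffic. The round latency and the *exposure* are

$$
Y_t=\max_{i,b}\Big\{s_{i,b}(t)+\mathbf 1_{\{b=x_i(t)\}}\frac{\rho_{i,b}(t)}{R_i(t)}\Big\},
\qquad
\Lambda_t=\sum_i\rho_{i,x_i(t)}(t).
$$

We make the following assumptions.

- *Assumption 1 (fading):* The $R_i(t)\in(0,\infty]$ are i.i.d. and independent of $x$. Moreover, $\Pr(R>v)=e^{-H(v)}$, where $H$ is twice continuously differentiable near $0$ and $H'(0)=a>0$.
- *Assumption 2 (guidance and drift):* The guidance names one path $g_i$ per vehicle. Starting from $x=g$, each vehicle is independently *redrawn* with probability $d/I$ at the start of round $0$, and with probability $\mu=\nu/I$ at the start of each later round. A redraw makes $x_i$ uniform. Here $0\le d\le I$ and $\nu=I^{-\beta}$ for fixed $\beta\in(0,1)$.
- *Assumption 3 (feedback):* The action in round $t$ is an arbitrary function of $g$, of $Y_0,\ldots,Y_{t-1}$, and of side information independent of $(x,R)$. The side information includes nominal channels and random seeds.
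- *Assumption 4 (slack, used only in Sec. IV):* There is a constant $\Delta>0$ with the following property. For any choice of one DL path per vehicle, the controller can set the nominal latency of each chosen path to $L$ or $L-\Delta$ at will.

Assumption 1 holds if the impaired DL rate is a Shannon rate under Rayleigh fading, capped at its predicted value. Assumption 4 holds if every such path choice can be served within $L-\Delta$ with positive UL traffic on the chosen paths. Indeed, lowering a UL signal-to-interference-plus-noise target never increases any required power. The case $d=I$ is a cold start.

**Remark 1.** The hidden impairment is our addition to [1]. Assumption 3 covers the round-latency summary, the low-latency reward, and the semantic-alignment reward of [1], along with any critic or LLM that processes them. It does not cover the violation penalty of [1], which sums over individual vehicle latencies. A DT update that measures the impairments counts as new guidance, so our results describe operation between such updates.

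Throughout, $I$ is large. The positive constants $c,C$ may change between occurrences and depend only on $K,\beta,L,H,\Delta$ unless stated otherwise.

Fix $v_0\le\min\{1,1/(2L)\}$ such that $H\in C^2[0,2v_0]$ and $a/2\le H'\le2a$ on that interval. Put $V_t=1/Y_t$. Given the state and action, for $v\le v_0$,

$$
\Pr(V_t>v)=\exp\Big(-\sum_iH\Big(\frac{\rho_{i,x_i}v}{1-s_{i,x_i}v}\Big)\Big)\le e^{-a\Lambda_tv/2}. \tag{1}
$$

Thus $V_t$ has hazard rate $\sum_ih(v;\rho_{i,x_i},s_{i,x_i})$ on $[0,v_0]$, where $h(v;\rho,s)=\partial_vH(\rho v/(1-sv))$ satisfies

$$
h(0;\rho,s)=a\rho,\qquad a\rho/2\le h\le8a\rho,\qquad|\partial_vh|\le C. \tag{2}
$$

## III. Limits of Guidance

Let $m_t=I-(I-d)(1-\mu)^t$ be the expected number of vehicles redrawn by round $t$. A controller that avoids $g$ and ignores all feedback has mean exposure $m_t/K$.

Call round $t$ *slow* if $\Lambda_t\ge m_t/(2K)$ and $V_t<v_0$. A slow round has $Y_t>2L$. Let $\tau$ be the first round that is not slow.

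**Lemma 1.** Under Assumptions 1–3, there is a constant $C_0$ such that every controller satisfies $\Pr(\tau=t)\le4e^{-cm_t}$ whenever $m_t\ge C_0/\nu$.

*Proof:* See Appendix A.

**Lemma 2.** Under Assumptions 1–3, let $K=2$ and $d\ge C_1(\nu\ln I)^{-1/3}$ for a sufficiently large constant $C_1$. Then every controller satisfies $\Pr(\tau<\infty,\ m_\tau<C_0/\nu)\le I^{-c}$.

*Proof:* See Appendix B.

**Theorem 1.** Under Assumptions 1–3, there are constants $C_1,c$ such that, if $d\ge C_1d^*$, every controller satisfies

$$
\Pr\Big(\Lambda_t\ge\frac{m_t}{2K}\ \text{ and }\ Y_t>2L\ \text{ for all }t\le e^{cI}\Big)=1-o(1).
$$

The error term is uniform over controllers.

*Proof:* Take $C_1\ge C_0$. Rounds with $m_t<C_0/\nu$ occur only when $K=2$, and Lemma 2 covers them. Since $m_t\ge I/2$ for $t\ge1/\mu$, Lemma 1 bounds the probability that $\tau$ is any other round up to $T$ by

$$
4(1+1/\mu)e^{-c/\nu}+4(T+1)e^{-cI}.
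$$

This is $o(1)$ for $T=e^{cI/2}$. ∎

Learning therefore cannot even halve the exposure. By (1), each fixed round $I/\nu\le t\le e^{cI}$ also satisfies $\Pr(Y_t<y)\le e^{-cI/y}+o(1)$ for $y\ge1/v_0$. Its typical latency is thus $\Omega(I)$.

**Corollary 1 (length of guidance).** Under Assumptions 1–3 with $d=I$, let a planner that knows all of $(x,R)$ additionally give the controller $cI$ bits, for a small constant $c$. With probability $1-o(1)$, still $Y_t>2L$ for all $t\le e^{cI}$.

*Proof:* Each fixed message defines a controller. Since $m_t=I$, Lemma 1 permits a union bound over messages and rounds. ∎

**Corollary 2 (lifetime of guidance).** Under Assumptions 1–3, take any controller and any $d$, including $d=0$. With probability $1-o(1)$, a run of $e^{cI}$ rounds with $Y_t>2L$ begins before round $e^{Cd^*\ln I}$.

*Proof:* Put $D=C_1d^*$. Let $\mathsf B$ be the law of a set that contains each vehicle independently with probability $D/I$, conditioned on having size at most $2D$. The conditioning changes the law by $o(1)$ in total variation.

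In a round $t\ge1$, each set $A$ is the redrawn set with probability at least $\frac12(\nu/D)^{2D}\mathsf B(A)$. Hence each round can be marked independently, with probability $I^{-4D}/2$, so that its redrawn set has law $\mathsf B$ when marked. With probability $1-o(1)$, a marked round occurs before $I^{5D}$. Apply Theorem 1 from the first one, with the preceding state as guidance. ∎

## IV. Controllers That Attain the Threshold

Each vehicle sends all its DL traffic on one path per round. It keeps one *avoided* path, initially $g_i$, and probes with a fair sign $\xi_i$.

- If $K\ge3$, it has two other *open* paths, labeled $\pm1$. Probing uses open path $\xi_i$ with nominal latency $L$. Set $\kappa=1$.
- If $K=2$, it has one open path. Probing uses this path with nominal latency $L$ if $\xi_i=1$, and $L-\Delta$ otherwise. Set $\kappa=2$.

A vehicle is *wrong* if its impaired path is open, and *safe* otherwise. Each vehicle holds a score $z_i$. A *swap* exchanges its avoided path with the open path labeled $\operatorname{sgn}z_i$, or with the only open path when $K=2$. Let $\eta$ be a sufficiently small constant, and define

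$$
Z=3\ln I,\qquad M=(\nu\ln I)^{-1/(2\kappa-1)},\qquad U_t=\min\Big\{\frac1{(Y_t-L)_+},v_0\Big\}^{\kappa}.
$$

**Algorithm 1 (Tracking).** Set all scores to zero. In each round:

1. Every vehicle probes with a fresh independent sign $\xi_i$.
2. Replace $z_i$ by $z_i-\eta U_t\xi_i$. Then move it toward zero by $4\eta^2U_t^2$, stopping at zero.
3. If $|z_i|\ge Z$, swap and reset $z_i=0$.

**Lemma 3.** Under Assumptions 1–4, there is a constant $c_1$ with the following property. Start Algorithm 1 with at most $c_1M$ wrong vehicles, and run it for $T\le e^{c_1M}$ rounds. Outside an event of probability $o(1)$, the expected number of rounds with $Y_t>L$ is at most $C(\nu^{-2}+T\nu\ln I)$.

*Proof:* See Appendix C.

For $K=2$ we have $M=d^*$. For $K\ge3$ we have $M=d^*/\ln I$, and a preliminary phase recovers the missing logarithm. It uses a suspected path less often before the evidence is conclusive, which reduces the masking of other vehicles. Put $p(z)=\max\{e^{-|z|},1/Z\}$, and let $\varpi$ be the probability density proportional to $e^{-3|z|}/p(z)$.

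**Algorithm 2 (Acquisition for $K\ge3$).** Fix $\gamma\in(0,1)$. Draw the scores independently from $\varpi$. Draw $t^*$ uniformly from $\{0,\ldots,T_0-1\}$, where $T_0=\lceil\gamma/\nu^2\rceil$. A vehicle is *frozen* if $|z_i|\ge Z$. In each round before $t^*$:

1. Each unfrozen vehicle independently probes with probability $p(z_i)$. All other vehicles use open path $-\operatorname{sgn}z_i$ with nominal latency $L$.
2. A probing vehicle proposes the score $z_i'=z_i-\eta U_t\xi_i$ and accepts it with probability $\min\{1,e^{3|z_i|-3|z_i'|}\}$.

At round $t^*$, every frozen vehicle swaps.

**Lemma 4.** Under Assumptions 1–4, let $K\ge3$ and $d\le\gamma/\nu$. With probability at least $1-C\gamma-o(1)$, Algorithm 2 ends with at most $c_1M$ wrong vehicles. The constant $C$ does not depend on $\gamma$.

*Proof:* See Appendix D.

**Theorem 2.** Under Assumptions 1–4, for each $\epsilon>0$ there are constants $c,C$, also depending on $\epsilon$, and a controller with the following property. If $d\le cd^*$ and $T\le e^{cM}$, then with probability at least $1-\epsilon$,

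$$
\#\{t<T:Y_t>L\}\le C(\nu^{-2}+T\nu\ln I).
$$

*Proof:* For $K=2$, Markov's inequality gives at most $c_1M$ wrong vehicles initially, with probability at least $1-\epsilon/2$ if $c$ is small. For $K\ge3$, Lemma 4 with small $\gamma$ gives the same guarantee after at most $\nu^{-2}$ rounds. Now run Algorithm 1, and apply Lemma 3 and Markov's inequality. ∎

**Remark 2.** Reporting the identity of the slowest vehicle removes the threshold. Let each vehicle use one DL path and change it whenever it is reported in a round with $Y_t>L$. Each such round moves one vehicle off an impaired path, and only a redraw can put a vehicle back on one. Even from a cold start, the expected number of missed rounds is then at most $I+\nu T$ for every $T$.

## V. Conclusion

For hidden, drifting, Rayleigh-type impairments observed only through the round latency, we determined the critical number of guidance errors up to constants. It is $1/\nu$ with three or more paths and $(\nu\ln I)^{-1/3}$ with two. Above this level no learning algorithm recovers within exponential time. Below it, given constant slack, simple score updates suffice. The exact constants, the logarithmic gaps in the lifetime exponent, and the effect of a per-vehicle violation penalty remain open.

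## Appendix

### A. Proof of Lemma 1

*Choosing a window.* Write $m=m_t$. Let $t_0$ be the least $u\ge0$ with $m_u\ge m/10$ and $u\ge t-3/\mu$, and put $n=t-t_0$. Since $\mu n\le3$,

$$
m\ge I(1-e^{-\mu n})\ge\nu n/4. \tag{3}
$$

Let $S$ be the set of vehicles redrawn in rounds $t_0,\ldots,t$. Then $0.9m\le\mathbb E|S|\le m$. This is clear if $t_0=0$. Otherwise, either $m_{t_0-1}<m/10$, or the window has more than $3/\mu$ rounds and $\mathbb E|S|\ge(1-e^{-3})I$. By Chernoff's bound, $0.8m\le|S|\le2m$ except with probability $2e^{-cm}$.

Condition on redraw times satisfying these bounds, on the side information, and on everything before $t_0$. Also condition on all values redrawn up to round $t$, except the last one of each vehicle in $S$. The remaining values are independent and uniform. Encode them by their indicator vector $X\in\{0,1\}^{S\times\{1,\ldots,K\}}$, so that $\|X\|^2=|S|$.

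*Comparing with a mixture.* Fix a feedback sequence $\mathbf v=(v_u)_{t_0\le u<t}\in[0,v_0)^n$. Its earlier entries determine the action in round $u$. The hazard of $V_u$ is therefore affine in $X$:

$$
\lambda_u(w;X)=\lambda_u^0(w)+\langle A_u(w),X\rangle.
$$

By (2), $\|A_u(w)\|^2$ and $\|A_u'(w)\|^2$ are at most $Cm$. For any real vector $\theta$, set

$$
p_\theta(\mathbf v)=\prod_u\lambda_u(v_u;\theta)_+\exp\Big(-\int_0^{v_u}\lambda_u(w;\theta)_+\,dw\Big).
$$

Integrating the coordinates in reverse order shows that $\int p_\theta\le1$. The true density on this domain is $p_X$.

Let $G$ be a standard Gaussian vector, let $\sigma=10K$, and put $q=\mathbb E_Gp_{\sigma G}$. Then $\int q\le1$, and $q$ does not depend on $X$. Translate the Gaussian, pair $G$ with $-G$, and use the arithmetic–geometric mean inequality:

$$
q=e^{-|S|/(2\sigma^2)}\,\mathbb E_G\big[p_{X+\sigma G}\,e^{-\langle X,G\rangle/\sigma}\big]
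\ge e^{-m/\sigma^2}\,\mathbb E_G\sqrt{p_{X+\sigma G}\,p_{X-\sigma G}}. \tag{4}
$$

Suppose that $(X,\mathbf v)$ makes all rounds $t_0\le u<t$ slow. Then $\lambda_u(w;X)\ge\lambda_*:=am/(40K)$. Define the seminorms

$$
N_u(G)=\frac{\sigma}{\lambda_*}\sup_{w\le v_0}|\langle A_u(w),G\rangle|.
$$

The supremum is at most $|\langle A_u(0),G\rangle|+\int_0^{v_0}|\langle A_u'(w),G\rangle|\,dw$. Hence $\mathbb EN_u^2\le C/m$.

If every $N_u<1$, the positive parts are inactive and the perturbations in the exponents cancel in the geometric mean. Thus, for every $G$,

$$
\sqrt{p_{X+\sigma G}\,p_{X-\sigma G}}\ge p_X\prod_u(1-N_u^2)_+.
$$

The Gaussian correlation inequality [9] states that $\Pr(G\in A\cap B)\ge\Pr(G\in A)\Pr(G\in B)$ for symmetric convex sets $A,B$. Each factor $(1-N_u^2)_+$ has symmetric convex superlevel sets. Integrating over the levels gives

$$
\mathbb E\prod_u(1-N_u^2)_+\ge\prod_u(1-\mathbb EN_u^2)\ge e^{-Cn/m}.
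$$

Together with (3) and (4), this yields, for every such pair $(X,\mathbf v)$,

$$
p_X(\mathbf v)\le q(\mathbf v)\exp\big(0.01m/K^2+C/\nu\big). \tag{5}
$$

*Bounding round $t$.* For fixed $\mathbf v$, the action in round $t$ is fixed. Under the uniform law of $X$, the exposure from $S$ is a sum of $|S|$ independent variables in $[0,1]$, with total mean at least $0.8m/K$. By Hoeffding's inequality, it is below $m/(2K)$ with probability at most $e^{-0.09m/K^2}$. Integrating (5) gives

$$
\Pr\big(\tau=t,\ \Lambda_t<m/(2K)\big)\le2e^{-cm}+\exp\big(-0.08m/K^2+C/\nu\big).
$$

The last term is at most $e^{-cm}$ if $C_0$ is large. By (1), the event $\{\Lambda_t\ge m/(2K),\ V_t\ge v_0\}$ also has probability at most $e^{-cm}$. ∎

### B. Proof of Lemma 2

There are $O(\ln I)$ values $m=2^jd\le C_0/\nu$ with $j\ge0$. It suffices to show that $\Pr(m\le m_\tau<2m)\le CI^{-c}$ for each of them. Let $t_1$ be the last round with $m_{t_1}<2m$. Since $2m\le I/2$, we have $m_u\ge d+\nu u/2$ for $u\le t_1$. Consequently,

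$$
t_1\le I^2,\qquad\sum_{u\le t_1}\frac1{m_u}\le\frac{C\ln I}{\nu},\qquad\sum_{u\le t_1}\frac1{m_u^4}\le\frac C{\nu d^3}. \tag{6}
$$

Also $d\ge I^{\beta/4}$, so probabilities of order $I^2e^{-cd}$ are negligible. By (1), we need only consider the case $\Lambda_\tau<m_\tau/4$.

*Reducing to a few vehicles.* The error trajectories $(\mathbf 1_{\{x_i(u)\ne g_i\}})_{u\le t_1}$ are i.i.d. Generate them as a list $\chi_1,\ldots,\chi_I$, and assign $\chi_k$ to vehicle $\pi(k)$ for a uniform permutation $\pi$. Let $\mathcal A$ index the nonzero trajectories. Except with negligible probability,

$$
|\mathcal A|\le3m,\qquad0.4m_u\le\sum_k\chi_k(u)\le m_u\quad\text{for all }u\le t_1.
$$

Fix such a list and the side information.

Write $y_i(u)=\rho_{i,g_i}(u)$. Vehicle $i$ contributes $y_i$ to the exposure if $x_i=g_i$, and $1-y_i$ otherwise. Suppose that $m\le m_t<2m$ and $\Lambda_t<m_t/4$. Then $\sum_iy_i(t)\le3m$, and the sum of $y_i(t)$ over vehicles with $x_i\ne g_i$ is at least $0.15m_t$. At least $0.05m$ of these vehicles therefore have $y_i(t)\ge0.1$.

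Put $r=\lceil4/(1-\beta)\rceil$. Call an $r$-element set $Q\subset\mathcal A$ *covered* in round $t$ if $\sum_iy_i(t)\le3m$ and $y_{\pi(k)}(t)\ge0.1$ for all $k\in Q$. In the situation above, at least a fraction $100^{-r}$ of these sets is covered. By averaging over $Q$, it suffices to prove for each fixed $Q$ that

$$
\Pr\big(Q\text{ is covered in some round }t\le\min\{\tau,t_1\}\big)\le CI^{-c}. \tag{7}
$$

*A reference law.* Condition on the values of $\pi$ on $\mathcal A\setminus Q$. Then $\pi$ maps $Q$ uniformly into the set $J$ of remaining vehicles, and $|J|\ge I/2$.

Consider the fictitious state obtained by setting $x_i=g_i$ for all $i\in J$. Let $\Lambda_u'$ be its exposure plus $\sum_{k\in Q}\chi_k(u)$. Let $\lambda_u'$ be its hazard plus $a\sum_{k\in Q}\chi_k(u)$. Given the past feedback, neither depends on $\pi|_Q$. Put $w_u=\sum_{k\in Q}y_{\pi(k)}(u)$, and let $\lambda_u$ be the true hazard. The definitions and (2) give

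$$
\Lambda_u'\ge\max\Big\{\Lambda_u,\sum_{i\in J}y_i(u)\Big\},\qquad
\lambda_u'\ge\frac{a\Lambda_u'}2,\qquad
|\lambda_u(v)-\lambda_u'(v)|\le C(w_u+v). \tag{8}
$$

Let $\Pr'$ be the law under which $\bar V_u=\min\{V_u,v_0\}$ is generated with hazard $\lambda_u'$. Under either law, apply the following rules in order after the action of round $t$ is chosen.

1. If $Q$ is covered, stop with success.
2. If $\Lambda_t'<m_t/4$, stop with failure.
3. If $\sum_{u\le t}(w_u/\Lambda_u')^2>1$, stop with success.
4. Observe $\bar V_t$. If $\bar V_t=v_0$ or $t=t_1$, stop with failure.

Since $\Lambda_u'\ge\Lambda_u$, the event in (7) implies success.

Under $\Pr'$, the process run with only the two failure rules is independent of $\pi|_Q$. Any fixed action covers $Q$ with probability at most $(60m/I)^r\le CI^{-4}$. Given this process, $w_u^2$ has mean at most $2r^2\Lambda_u'/I$, by (8) and $w_u\le r$. A union bound, Markov's inequality, and (6) now give

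$$
\Pr{}'(\text{success})\le CI^{-2}+\frac CI\sum_{u\le t_1}\frac1{m_u}\le I^{-(1-\beta)/2}. \tag{9}
$$

*Changing the law.* The likelihood ratio of one observation is

$$
\ell_u=\Big(\frac{\lambda_u(\bar V_u)}{\lambda_u'(\bar V_u)}\Big)^{\mathbf 1\{\bar V_u<v_0\}}\exp\Big(-\int_0^{\bar V_u}(\lambda_u-\lambda_u')\Big).
$$

By (8), $|\ell_u-1|\le C(w_u+\bar V_u)(1/\Lambda_u'+\bar V_u)$. Under $\Pr'$, the variable $\bar V_u$ is dominated by an exponential variable of rate $a\Lambda_u'/2$. Since $\ell_u$ has conditional mean one,

$$
\mathbb E'[\ell_u^2\mid\text{past},\pi]\le\exp\big(C(w_u/\Lambda_u')^2+C(\Lambda_u')^{-4}\big).
$$

Rules 2 and 3 and (6) bound the sum of these exponents over all observed rounds by $C+C/(\nu d^3)$. The total likelihood ratio $\ell$ therefore satisfies

$$
\mathbb E'\ell^2\le e^{C+C/(\nu d^3)}\le CI^{(1-\beta)/4}
$$

when $C_1$ is large. By Cauchy–Schwarz and (9), $\Pr(\text{success})\le CI^{-(1-\beta)/8}$. This proves (7). ∎

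### C. Proof of Lemma 3

For a wrong vehicle, let $e_i$ be the label of its impaired path if $K\ge3$, and let $e_i=1$ if $K=2$. Safe vehicles do not affect $U=U_t$. For $0<v<v_0$,

$$
\Pr(U>v^\kappa\mid\xi)=\prod_{i\text{ wrong}}e^{-H_{e_i\xi_i}(v)}.
$$

Here $H_+=H$, while $H_-=0$ for $K\ge3$ and $H_-(v)=H(v/(1+\Delta v))$ for $K=2$. In both cases,

$$
0\le H_\pm(v)\le Cv,\qquad H_+(v)-H_-(v)\ge cv^\kappa. \tag{10}
$$

Give a wrong vehicle the potential $\phi_i=2-e_iz_i/Z$, and a safe vehicle the potential $\phi_i=2e^{|z_i|-Z}$. Let $\Phi=\sum_i\phi_i$. At the start of a round, the number $k$ of wrong vehicles is at most $\Phi$.

*Swaps and redraws.* A swap with $e_iz_i\ge Z$ makes a wrong vehicle safe and lowers its potential. Before any other swap the potential is at least $2$, and afterward it is at most $2$. Thus swaps never raise $\Phi$. A redraw raises $\Phi$ by at most $3$, so redraws multiply $\mathbb Ee^\Phi$ by at most $e^{(e^3-1)\nu}\le e^{20\nu}$.

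*Safe vehicles.* Given $U$ and the signs of the wrong vehicles, the safe signs remain independent and fair. Put $y=\eta U$. If $|z_i|\ge1$, the increment is $D_i=\phi_i(e^{\pm y-4y^2}-1)$. For small $\eta$, we have $\mathbb ED_i\le-3\phi_iy^2$ and $\mathbb ED_i^2\le2.5\phi_iy^2$, and we use $e^{D_i}\le1+D_i+D_i^2$. If $|z_i|<1$, the new potential is at most $15I^{-3}$. In either case,

$$
\mathbb E[e^{D_i}\mid U]\le\exp(-\phi_iy^2/2+15I^{-3}). \tag{11}
$$

*Wrong vehicles.* Let $\alpha=\eta/Z$ and $\Sigma=\sum_{i\text{ wrong}}e_i\xi_i$. Their total increment is at most $\ln F(U)$, where

$$
F(u)=\exp\big(\alpha u\Sigma+4\alpha\eta ku^2\big).
$$

Put $W(u)=F(u)\Pr(U>u\mid\xi)$ and $v=u^{1/\kappa}$. Then

$$
\mathbb EF(U)=1+\alpha\int_0^{v_0^\kappa}\mathbb E\big[W(u)(\Sigma+8\eta ku)\big]\,du.
$$

The weight $W(u)$ factors over vehicles. Under the law tilted by this weight, each $e_i\xi_i$ has mean $\tanh(\alpha u-(H_+(v)-H_-(v))/2)$. By (10), this mean plus $8\eta u$ is at most $-cu$ for small $\eta$. Jensen's inequality gives $\mathbb EW(u)\ge e^{-Ckv}$. For $k\ge1$, it follows that

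$$
\mathbb EF(U)\le1-c\alpha k\int_0^{v_0^\kappa}ue^{-Cku^{1/\kappa}}du\le1-\frac{c}{Zk^{2\kappa-1}}.
$$

If $k=0$, then $U=v_0^\kappa$ in (11). Combining the three cases gives a constant $c_2\le1$ such that

$$
\ln\mathbb E[e^{\Phi_{t+1}-\Phi_t}\mid\text{past}]\le21\nu-
\begin{cases}c_2/(Zk^{2\kappa-1}),&k\ge1,\\c_2\Phi_t,&k=0.\end{cases} \tag{12}
$$

*Exit time.* Define $M_0$ by $42\nu ZM_0^{2\kappa-1}=c_2$, and define $c_1$ by $M_0=5c_1M$. Initially $\Phi\le M_0/2$. Stop when $\Phi\ge M_0$.

Before this time, the right side of (12) is at most $-c_2/(2Zk^{2\kappa-1})$ if $k\ge1$. It can be positive only if $k=0$ and $\Phi<1$. Thus $e^\Phi$ increases by at most $1$ per round in expectation. The probability of stopping within $T$ rounds is at most $(e^{M_0/2}+T)e^{-M_0}=o(1)$.

*Missed rounds.* The quantity $f=(\Phi+3)^{2\kappa}$ is an increasing concave function of $e^\Phi\ge1$. Apply Jensen's inequality to (12), and use $k\le\Phi$. Before stopping, $f$ decreases in expectation by at least $c_2/(2Z)$ when $k\ge1$, and increases by at most $C\nu$ when $k=0$. The expected number of rounds with $k\ge1$ before stopping is therefore at most

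$$
CZ\big((M_0+3)^{2\kappa}+\nu T\big)\le C(\nu^{-2}+T\nu\ln I).
$$

Every round with $k=0$ has $Y_t\le L$. ∎

### D. Proof of Lemma 4

We analyze the run continued for all $T_0$ rounds, which is independent of $t^*$. The expected number of redraws is at most $3\gamma/\nu$. We use the labels $e_i$ of Appendix C.

*Scores before an error.* Condition on the hidden process, the fading, and the randomness of all vehicles except $i$. Until $i$ is first wrong, the values $U_t$ do not depend on its coins. Without the freezing rule, each of its score updates is reversible with respect to $\varpi$, because $\varpi(z)p(z)\propto e^{-3|z|}$ and the proposal is symmetric.

Hence, on the event that $i$ is unfrozen when it first becomes wrong, its score has density at most $\varpi(z)\le Ce^{-2|z|}$. Its probability of being frozen before it is ever wrong is at most $C(T_0+1)e^{-2Z}\le CI^{-4}$.

Call a vehicle *pending* if it has been redrawn exactly once and is wrong and unfrozen. Call it *lost* once any of the following occurs:

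- It is redrawn twice.
- It freezes before it is ever wrong.
- It freezes while pending, with $e_iz_i\le-Z$.

Only pending or lost vehicles can use an impaired path, and only they can be wrong after the final swap. Let $n_t$ count the lost vehicles.

*Drift of pending vehicles.* Put $\psi(w)=p(w)$ for $w\ge0$ and $\psi(w)=1/p(w)$ for $w<0$. Give a pending vehicle the potential

$$
\phi(w)=\int_w^{Z+1}\psi(u)\,du,\qquad w=e_iz_i.
$$

Keep this potential fixed once the vehicle stops being pending. We have $0\le\phi(w)\le3+e^{|w|}$ and $\phi(-Z)\ge Z^2/2$. By the density bound above, the total potential with which vehicles become pending has expectation at most $C\gamma/\nu$.

A pending vehicle uses its impaired path with probability $q_i=p(w)/2$ if $w\ge0$, and $q_i=1-p(w)/2$ otherwise. Thus $q_i\ge1/(2Z)$ and $p(w)\psi(w)\ge q_i^2$.

A probe proposes the step $\delta=-\eta Ue_i\xi_i$ in $w$, and rejects it with probability at most $3|\delta|$. Since $\ln\psi$ is $1$-Lipschitz, the mean change of $\phi$ given $\delta$ is at most $\psi(w)(-\delta+C\delta^2)$. If $N$ other vehicles use impaired paths, then

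$$
\mathbb E[Ue_i\xi_i\mid N]=-\frac12\int_0^{v_0}e^{-NH(v)}\big(1-e^{-H(v)}\big)dv\le-\frac c{(1+N)^2},
$$

and $\mathbb E[U^2\mid N]\le C/(1+N)^2$. For small $\eta$, Jensen's inequality therefore bounds the drift of $\phi$ by $-cq_i^2/(1+n_t+\sum_jq_j)^2$. Here and below, sums of the $q_j$ range over pending vehicles. Since potentials are nonnegative,

$$
\mathbb E\sum_{t<T_0}\frac{\sum_iq_i^2}{(1+n_t+\sum_iq_i)^2}\le\frac{C\gamma}{\nu}. \tag{13}
$$

*Counting the remaining errors.* The final total potential also has mean at most $C\gamma/\nu$. Thus at most $C\gamma/(\nu Z^2)$ pending vehicles freeze on the wrong side in expectation. The expected number of vehicles redrawn twice is at most $9\gamma^2/(\nu^2I)$. Since $\nu I/Z^2\to\infty$, we obtain $\mathbb En_{T_0}\le C\gamma/(\nu Z^2)$.

With probability at least $1-C\gamma-o(1)$, we therefore have $n_{T_0}\le1/(\nu Z^2)$ and at most $4\gamma/\nu$ redraws. On this event, consider a round with $k\ge c_1M/2$ pending vehicles. It has

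$$
\sum_iq_i\ge\frac{k}{2Z}\ge\frac c{\nu Z^2}\ge c(1+n_t).
$$

By Cauchy–Schwarz, its term in (13) is at least $c/k\ge c\nu/\gamma$. The expected number of such rounds on this event is at most $C\gamma^2/\nu^2\le C\gamma T_0$. So, with probability at least $1-C\gamma-o(1)$, the event holds and $t^*$ is not such a round. At most $c_1M/2+1/(\nu Z^2)\le c_1M$ vehicles are then wrong. ∎
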